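# A Short Proof of the Tight Lower Bounds for Stochastic Nonconvex Optimization with Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fradin, Sadiev, Condat and Richtárik determined how many samples a zero-respecting method needs to find an $\varepsilon$-stationary point when the gradient noise has a bounded $p$-th moment, $p\in(1,2]$, and the stochastic gradients are Lipschitz in $q$-th mean, $q\in[1,2]$. We give a short, self-contained proof of their lower bound for the full range of parameters. The hard instance is a separable function whose critical points are the vertices of a cube, perturbed by polynomial bumps centered at the vertices. The bumps do not overlap, so the dimension-free estimates reduce to calculus on one ball. The proof does not need the chain of Carmon et al., smoothed progress indicators, or a testing argument. The same instance gives their lower bound under $(q,\delta)$-similarity, and a smooth variant gives their lower bound for second-order methods.

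## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\mathbb E_\xi[f(x,\xi)],$$

for a smooth nonconvex $F$ that is accessed through stochastic gradients. The task is to produce an $\varepsilon$-stationary point, meaning a random $x$ with $\mathbb E\|\nabla F(x)\|\le\varepsilon$. Under finite variance and mean-squared smoothness, the optimal number of samples has order $\varepsilon^{-3}$ (Arjevani et al., 2023).

Fradin et al. (2026) settled the heavy-tailed case. Let $\Delta$ bound the initial gap, $\sigma_1$ the $L^p$ norm of the noise, and $\bar L$ the Lipschitz constant of the stochastic gradient in $L^q$. Their main theorem (Theorem 3.1) states that zero-respecting methods need

$$\Omega\left(\Big(\frac{\sigma_1}{\varepsilon}\Big)^{\frac p{p-1}}+\frac{\bar L\Delta}{\varepsilon^2}+\frac{\bar L\Delta}{\varepsilon^2}\Big(\frac{\sigma_1}{\varepsilon}\Big)^{\frac p{q(p-1)}}\right)\tag{1}$$

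samples. Their Theorem 4.1 shows that normalized SGD with momentum variance reduction attains this order.

Bounds of this kind come from an oracle that reveals coordinates rarely and one at a time. The noise that hides the next coordinate must be bounded and Lipschitz, uniformly in $d$. Masking the whole gradient of the usual chain fails, because its norm can be of order $\sqrt d$. The usual remedy is to locate the next coordinate with smoothed indicators. This suggests a question:

*Can the hard function be chosen so that the oracle has nothing to locate?*

We show that it can, with a function that takes only a few lines to analyze.

### 1.1 Our Contributions

- **A simpler hard instance.** We take $F=H+B$. The function $H$ is separable and never reveals a coordinate. The function $B$ is a sum of non-overlapping bumps, so its gradient is bounded independently of $d$. The oracle multiplies $B$ by one random scalar.
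- **A short proof of (1).** The whole argument consists of Lemmas A.1 and A.2 and the parameter choice in Section B.1. It imports no lemma and gives explicit constants. Table 1 compares it with the original.
- **The other two lower bounds.** The same approach proves Theorems 3.2 and 3.3 of Fradin et al.

The three theorems are theirs. What is new here is the instance and the resulting proof.

**Table 1.** Ingredients of the two proofs of (1).

| Task | Fradin et al. (2026) | This paper |
|---|---|---|
| Hard function | Chain of Carmon et al., with imported estimates (their Lemma B.2) | Piecewise polynomial, checked on one ball |
| Hiding a coordinate | $d$ smoothed indicators, an imported Lipschitz bound, and coordinatewise moment estimates (their Lemma C.2) | One scalar factor, independent of $x$ |
| Counting rounds | Imported Chernoff-type bound (their Lemma B.1) | Markov's inequality |
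| First term of (1) | Two-point test and a total variation computation (their Lemma C.1) | The same counting with $d=1$ |

### 1.2 Related Works

**Lower bounds from zero-chains.** We keep the zero-chain framework of Carmon et al. (2020) and the Bernoulli masking and rescaling of Arjevani et al. (2023). The heavy-tailed choice of the masking probability goes back to J. Zhang et al. (2020), and the second-order model to Arjevani et al. (2020). Up to constants, our parameter choices are those of Fradin et al. Our one-dimensional instance is, up to scaling, one of the two hypotheses in their Lemma C.1. Jiang (2026) extends the similarity bound to arbitrary randomized methods that observe sample values instead of exact values, again building on the constructions of Carmon et al. and Arjevani et al.

**Splitting the objective.** Two recent papers are closest to ours. Pan and Yang (2026) also multiply a whole summand with bounded gradient by one Bernoulli variable, but they extract that summand from the usual chain with the smoothed indicators. Song and Xu (2026), working on minimax problems, use a separable function plus a coupling term. They also count successful rounds with Markov's inequality, as we do. Their coupling is a sum of $d$ overlapping terms built from the products $\prod_{j<i}S(x_j)$ of an activation function $S$, and its smoothness has to be controlled uniformly in $d$. In our instance at most one term is active at any point, and that term is a polynomial of degree five.

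**Related geometry.** A separable term with a degenerate critical point at the origin appears in Carmon et al. (2021), where a quadratic chain couples the coordinates. Du et al. (2017) slow down gradient descent with saddle points placed at vertices of a cube. H. Zhang et al. (2026) use disjoint bumps in a zeroth-order lower bound. Yudin and Gasnikov (2026) give a piecewise quadratic choice of the building blocks of the usual chain.

## 2 Notation and Assumptions

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces, and $\|X\|_{L^s}=(\mathbb E\|X\|^s)^{1/s}$. The standard basis is $e_1,\dots,e_d$, and $t_+=\max\{t,0\}$. Let

$$V_k=\{x\in\mathbb R^d: x_i=0\text{ for all }i>k\},$$

so that $V_0=\{0\}$ and $V_k=\mathbb R^d$ for $k\ge d$. Throughout, $p\in(1,2]$, $q\in[1,2]$ and $N=(\sigma_1/\varepsilon)^{p/(p-1)}$.

Assumptions and theorems are numbered as in the arXiv version of Fradin et al. Each condition is required for all $x,y\in\mathbb R^d$.

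**Assumption 2.1 (Lower Boundedness).** $F\in C^1$ and $F(0)-\inf F\le\Delta$.

**Assumption 2.2 (Lipschitz Gradients).** $\nabla F$ is $L_1$-Lipschitz.

**Assumption 2.3 (Bounded Central Moment for Gradients).** $\mathbb E\nabla f(x,\xi)=\nabla F(x)$ and $\|\nabla f(x,\xi)-\nabla F(x)\|_{L^p}\le\sigma_1$.

**Assumption 2.4 (Lipschitz Hessians).** $F\in C^2$ and $\nabla^2F$ is $L_2$-Lipschitz.

**Assumption 2.5 (Bounded Central Moment for Hessians).** $\mathbb E\nabla^2f(x,\xi)=\nabla^2F(x)$ and $\|\nabla^2f(x,\xi)-\nabla^2F(x)\|_{L^q}\le\sigma_2$.

**Assumption 2.6 ($q$-Weak Average Smoothness).** $\|\nabla f(x,\xi)-\nabla f(y,\xi)\|_{L^q}\le\bar L\|x-y\|$.

**Assumption 2.7 ($(q,\delta)$-Similarity).** $\|\nabla f(x,\xi)-\nabla f(y,\xi)-\nabla F(x)+\nabla F(y)\|_{L^q}\le\delta\|x-y\|$.

## 3 Lower Complexity Bounds

Let $\mathfrak m_\varepsilon^{\rm zr}$ be the worst-case number of rounds that a zero-respecting algorithm needs, where each round evaluates one fresh sample at $K$ points. Section A.1 gives the formal definition. All bounds hold for every $K\ge1$. As in Fradin et al., the factor $\Omega(1)$ may depend on $p$. The proofs are in Appendix B.

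### 3.1 Under $q$-Weak Average Smoothness

**Theorem 3.1.** *Let $\Delta,\bar L>0$, $\sigma_1\ge0$ and $0<\varepsilon\le\sqrt{\bar L\Delta/2}$. Under Assumptions 2.1, 2.3 and 2.6,*

$$\mathfrak m_\varepsilon^{\rm zr}>\frac n6+\frac{\bar L\Delta}{9216\,\varepsilon^2}\,n^{1/q},\qquad\text{where}\quad n=\max\Big\{1,\Big(\frac{\sigma_1}{12\varepsilon}\Big)^{\frac p{p-1}}\Big\}.\tag{2}$$

*In particular,*

$$\mathfrak m_\varepsilon^{\rm zr}\ge\Omega(1)\cdot\Big(N+\frac{\bar L\Delta}{\varepsilon^2}+\frac{\bar L\Delta}{\varepsilon^2}N^{1/q}\Big).$$

This is (1). Taking $p=q=2$ gives the $\varepsilon^{-3}$ bound of Arjevani et al. (2023) for zero-respecting methods.

### 3.2 Under $(q,\delta)$-Similarity

**Theorem 3.2.** *Let $\Delta,L_1>0$, $\sigma_1,\delta\ge0$ and $0<\varepsilon\le\sqrt{L_1\Delta/2}$. Under Assumptions 2.1–2.3 and 2.7,*

$$\mathfrak m_\varepsilon^{\rm zr}\ge\Omega(1)\cdot\min\Big\{\frac{L_1\Delta}{\varepsilon^2}(1+N),\;N+\frac{(L_1+\delta)\Delta}{\varepsilon^2}+\frac{\delta\Delta}{\varepsilon^2}N^{1/q}\Big\}.$$

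### 3.3 Under Bounded Central Moments

Here the oracle also returns stochastic Hessians. We state the bound with its deterministic terms, as in Appendix C.5 of Fradin et al.

**Theorem 3.3.** *Let $\Delta,L_1,L_2>0$, $\sigma_1,\sigma_2\ge0$ and $0<\varepsilon\le\frac14\min\{\sqrt{L_1\Delta},L_2^{1/3}\Delta^{2/3}\}$. Put $L=\min\{L_1,\sqrt{L_2\varepsilon}\}$. For second-order methods under Assumptions 2.1–2.5,*

$$\mathfrak m_\varepsilon^{\rm zr}\ge\Omega(1)\cdot\min\Big\{\frac{L\Delta}{\varepsilon^2}(1+N),\;N+\frac{(L+\sigma_2)\Delta}{\varepsilon^2}+\frac{\sigma_2\Delta}{\varepsilon^2}N^{1/q}\Big\}.$$

### 3.4 Discussion of the Obtained Results

The separable part $H$ is chosen so that $\|\nabla H(x)\|$ is the distance from $x$ to the nearest vertex of a cube. Its gradient is therefore already large away from the vertices, and the coordinates need to interact only near them. At each vertex with a zero coordinate, a bump tilts the function along the first such coordinate. Along that direction $H$ has a monotone inflection, so the tilt removes the critical point. A nondegenerate critical point would only be displaced.

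Like the original theorems, ours concern zero-respecting algorithms, which may be randomized. We make no claim about unrestricted algorithms, and we do not revisit the upper bounds.

## Appendix A. Additional Definitions

### A.1 The Setup

In round $t\ge1$, an algorithm chooses points $x^{(t,1)},\dots,x^{(t,K)}$ using its random seed and the earlier replies. The oracle draws a fresh sample $\xi_t$ and returns $F(x)$ and $\nabla f(x,\xi_t)$ at each of these points. The algorithm is *zero-respecting* if a query can be nonzero only in coordinates where some gradient returned in an earlier round was nonzero. The complexity is

$$\mathfrak m_\varepsilon^{\rm zr}=\sup_{\text{instances}}\ \inf_{\text{zero-respecting algorithms}}\ \inf\big\{t\ge1:\mathbb E\|\nabla F(x^{(t,1)})\|\le\varepsilon\big\}.$$

The supremum runs over all dimensions, objectives and oracles that satisfy the stated assumptions.

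### A.2 The Worst-Case Function

**Definition A.1 (Hard Pair).** A pair $(H,B)$ of $C^1$ functions on $\mathbb R^d$, with sum $F=H+B$, is *$\varepsilon$-hard* if

- **(P1)** $\nabla H(x)\in V_k$ and $\nabla B(x)\in V_{k+1}$ for all $k\ge0$ and $x\in V_k$;
- **(P2)** $\|\nabla B(x)\|\le6\varepsilon$ for all $x$;
- **(P3)** $\|\nabla F(x)\|\ge2\varepsilon$ whenever $x_d=0$.

For $d=1$ and any $L>0$, an example is

$$H(x)=\tfrac L2x^2,\qquad B(x)=-2\varepsilon x,\qquad\text{with}\quad F(0)-\inf F=2\varepsilon^2/L.\tag{3}$$

**Lemma A.1 (Properties of the Hard Instance).** *For all $d\ge1$ and $\varepsilon,\ell>0$, there is an $\varepsilon$-hard pair on $\mathbb R^d$ such that $\nabla H$ is $\ell$-Lipschitz, $\nabla B$ is $2\ell$-Lipschitz, and $F(0)-\inf F\le512\,\varepsilon^2d/\ell$.*

*Proof.* It suffices to treat $\varepsilon=1/16$ and $\ell=1$. The general case follows by replacing each function $G$ with $\ell R^2G(\cdot/R)$, where $R=16\varepsilon/\ell$.

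Let $h(0)=0$, with $h'(t)=-|t|$ for $t\le1$ and $h'(t)=t-2$ for $t\ge1$. Let $Z$ be the set of points of $\{0,2\}^d$ other than $(2,\dots,2)$. For $z\in Z$, let $j(z)$ be the index of the first zero coordinate of $z$. Define

$$\boxed{\;H(x)=\sum_{i=1}^dh(x_i),\qquad B(x)=-\frac14\sum_{z\in Z}x_{j(z)}\big(1-\|x-z\|^2\big)_+^2.\;}$$

The function $h'$ is 1-Lipschitz and $|h'(t)|=\operatorname{dist}(t,\{0,2\})$. Hence $\nabla H$ is 1-Lipschitz and

$$\|\nabla H(x)\|=\operatorname{dist}\big(x,\{0,2\}^d\big).\tag{4}$$

The open unit balls around the points of $Z$ are disjoint. The function $B$ is $C^1$, and both $B$ and $\nabla B$ vanish outside these balls. Inside the ball around $z$, write $u=x-z$, $r=\|u\|<1$ and $j=j(z)$. Then $x_j=u_j$, and

$$\nabla B(x)=(1-r^2)\,u_j\,u-\tfrac14(1-r^2)^2e_j,\tag{5}$$

$$\nabla^2B(x)=(1-r^2)\big(u_jI+ue_j^\top+e_ju^\top\big)-2u_j\,uu^\top.$$

*Smoothness.* In each ball, $\|\nabla^2B\|\le3r(1-r^2)+2r^3=3r-r^3\le2$. The bounding spheres cut any segment into finitely many pieces, and $\nabla B$ is continuous. So $\nabla B$ is 2-Lipschitz on $\mathbb R^d$.

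*Initial gap.* We have $F(0)=0$, $h\ge h(2)=-1$ and $|B|\le\frac14$. So $F(0)-\inf F\le d+\frac14\le2d$.

*(P1).* Let $x\in V_k$. Since $h'(0)=0$, we have $\nabla H(x)\in V_k$. If $x$ lies in the ball around $z$, then $z\in V_k$, so $u\in V_k$ and $j\le k+1$. Now (5) gives $\nabla B(x)\in V_{k+1}$.

*(P2).* By (5),

$$\|\nabla B\|\le(1-r^2)r^2+\tfrac14(1-r^2)^2=\tfrac13-\tfrac1{12}(1-3r^2)^2\le\tfrac13<6\varepsilon.$$

*(P3).* Let $x_d=0$. If $\operatorname{dist}(x,\{0,2\}^d)\ge\frac12$, then (4) gives $\|\nabla F(x)\|\ge\frac12-\frac13>\frac18=2\varepsilon$. Otherwise $x$ is at distance $r<\frac12$ from a vertex $z$. Then $z_d=0$, so $z\in Z$. By (5) and $u_j^2\le|u_j|$,

$$\partial_jF(x)=-|u_j|+(1-r^2)u_j^2-\tfrac14(1-r^2)^2\le-\tfrac9{64}<-2\varepsilon.\qquad\square$$

### A.3 The Stochastic Gradient Estimator

Let $n\ge1$ be the real number defined in (2). Given an $\varepsilon$-hard pair, set

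$$f(x,\xi)=H(x)+n\xi B(x),\qquad\xi\sim\operatorname{Ber}(1/n).\tag{6}$$

For $s\ge1$, direct computation and the triangle inequality give

$$\|n\xi\|_{L^s}=n^{1-1/s},\qquad\|n\xi-1\|_{L^s}\le2n^{1-1/s}.\tag{7}$$

**Lemma A.2 (Properties of the Estimator).** *The oracle (6) satisfies Assumption 2.3. For every zero-respecting algorithm, every query $x$ made in a round $t\le nd/2$ has $\mathbb E\|\nabla F(x)\|>\varepsilon$.*

*Proof.* The noise $(n\xi-1)\nabla B(x)$ has mean zero, and it vanishes if $n=1$. If $n>1$, then (P2) and (7) bound its $L^p$ norm by $12\varepsilon n^{1-1/p}=\sigma_1$.

Let $S_t=\xi_1+\dots+\xi_t$, with $S_0=0$. By (P1), a query in $V_k$ receives a gradient in $V_{k+\xi}$. By induction, the queries of round $t$ lie in $V_{S_{t-1}}$ and the gradients returned lie in $V_{S_t}$. For $t\le nd/2$, Markov's inequality gives

$$\mathbb P(x_d\ne0)\le\mathbb P(S_{t-1}\ge d)\le\frac{t-1}{nd}<\frac12.$$

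The claim now follows from (P3). $\square$

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Theorem 3.1

**Step 1: Choosing the instance.** Put

$$\ell=\tfrac13\bar L\,n^{1/q-1},\qquad D=\frac{\ell\Delta}{512\,\varepsilon^2},\qquad d=\max\{1,\lfloor D\rfloor\}.$$

If $D\ge1$, take the pair of Lemma A.1. Its initial gap is at most $\Delta$. Assumption 2.6 holds because, by (7),

$$\|\nabla f(x,\xi)-\nabla f(y,\xi)\|_{L^q}\le\big(\ell+2\ell n^{1-1/q}\big)\|x-y\|\le\bar L\|x-y\|.$$

If $D<1$, take the pair (3) with $L=\bar L$. Its initial gap is $2\varepsilon^2/\bar L\le\Delta$. Assumption 2.6 holds because $\nabla f(x,\xi)-\nabla f(y,\xi)=\bar L(x-y)$.

**Step 2: Counting rounds.** In both cases $1+D<2+d\le3d$. By Lemma A.2, the instance also satisfies Assumption 2.3, and

$$\mathfrak m_\varepsilon^{\rm zr}>\frac{nd}2\ge\frac{n(1+D)}6.\tag{8}$$

Substituting $D$ gives (2). The second claim of the theorem follows from

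$$n^{1/s}\ge\tfrac12\cdot12^{-p/(p-1)}\big(1+N^{1/s}\big)\qquad\text{for }s\in\{1,q\}.\tag{9}$$

This completes the proof of the main theorem. $\square$

### B.2 Proof of Theorem 3.2

Repeat the preceding proof with $\ell=\frac14\min\{L_1,\delta n^{1/q-1}\}$, and with $L=L_1$ in (3).

If $D\ge1$, then $\nabla F$ is Lipschitz with constant $3\ell\le L_1$. The vector in Assumption 2.7 is $(n\xi-1)(\nabla B(x)-\nabla B(y))$. By (7), its $L^q$ norm is at most $4\ell n^{1-1/q}\|x-y\|\le\delta\|x-y\|$. If $D<1$, then $\nabla F$ is $L_1$-Lipschitz and this vector is zero. So (8) holds in both cases.

Theorem 3.1 with $\sigma_1=0$ and $\bar L=L_1$ supplies a second admissible instance, with an exact oracle. It gives $\mathfrak m_\varepsilon^{\rm zr}\ge\Omega(1)\cdot L_1\Delta/\varepsilon^2$. Averaging the two bounds yields

$$\mathfrak m_\varepsilon^{\rm zr}\ge\Omega(1)\cdot\Big(n+\frac{L_1\Delta}{\varepsilon^2}+\frac{\Delta}{\varepsilon^2}\min\{L_1n,\ \delta n^{1/q}\}\Big).\tag{10}$$

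By (9), whichever entry attains this minimum gives the corresponding entry of the minimum in the theorem. $\square$

### B.3 Proof of Theorem 3.3

The oracle now also returns $\nabla^2f(x,\xi_t)$. A zero-respecting algorithm may additionally use coordinate $i$ once row $i$ of a returned Hessian has been nonzero. We therefore need a smoother pair with one more property:

- **(P4)** for $x\in V_k$, the rows $i>k$ of $\nabla^2H(x)$ and the rows $i>k+1$ of $\nabla^2B(x)$ vanish.

**Step 1: A smooth pair.** Fix $C^\infty$ functions $a,\chi:\mathbb R\to[0,1]$ such that

- $a=1$ on $(-\infty,-1]\cup\{1\}$ and $a=0$ on $\{0\}\cup[2,\infty)$;
- $\chi=1$ on $(-\infty,\frac14]$ and $\chi=0$ on $[\frac12,\infty)$.

Since $0$ minimizes $a$, we have $a'(0)=0$. Let $\lambda(x)=x_j$ for the first $j$ with $x_j<1$, and let $\lambda(x)=0$ if there is no such $j$. For a constant $\eta>0$ chosen below, define

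$$H(x)=-\sum_i\int_0^{x_i}a(t)\,dt,\qquad Q(x)=\|\nabla H(x)\|^2=\sum_ia(x_i)^2,\qquad B=-\eta\,\lambda\,\chi(Q).$$

On the open set $U=\{Q<1\}$, every coordinate lies in $(-1,1)\cup(1,\infty)$. So on $U$ we have $|\lambda|<1$, and $\lambda$ is locally either a coordinate function or zero. Since $B$ vanishes on $\{Q>\frac12\}$, it is smooth on all of $\mathbb R^d$.

On $U$ we have $\|\nabla Q\|\le2\sup|a'|$. The second and third derivatives of $H$ and $Q$ are diagonal tensors with bounded entries, so their operator norms are bounded independently of $d$. By the chain and product rules, the first three derivatives of $\lambda\chi(Q)$ are bounded by a universal constant $M\ge1$. Take $\eta=1/(4M)$.

If $Q(x)\ge\frac14$, then $\|\nabla F(x)\|\ge\frac12-\frac14\ge\eta$. If $Q(x)<\frac14$ and $x_d=0$, then $B(y)=-\eta y_j$ for some fixed $j$ and all $y$ near $x$. Hence $\partial_jF(x)=-a(x_j)-\eta\le-\eta$. Moreover, $F(0)=0$ and $F\ge-2d-\eta\ge-3d$.

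Let $x\in V_k$ with $k<d$, and let $i>k$. Because $a(0)=a'(0)=0$, entry $i$ of $\nabla H$ and $\nabla Q$ vanishes at $x$, as does row $i$ of $\nabla^2H$ and $\nabla^2Q$. Near $x$, either $B=0$ or $\lambda$ is a coordinate function with index at most $k+1$. The chain and product rules now give (P1) and (P4).

**Step 2: Rescaling.** Given $\ell>0$, replace each function $G$ with $(2\varepsilon R/\eta)\,G(\cdot/R)$. Here $R=\kappa\varepsilon/\ell$, and $\kappa$ is a sufficiently large universal constant. The new pair satisfies (P1), (P3) and (P4). For a universal constant $C\ge2$, it also satisfies

$$\|\nabla B\|\le C\varepsilon,\qquad\|\nabla^2H\|,\|\nabla^2B\|\le\ell,\qquad\|\nabla^3F\|\le\ell^2/\varepsilon,\qquad F(0)-\inf F\le C\varepsilon^2d/\ell.$$

Replace $12$ by $2C$ in the definition of $n$ and in (9). The proof of Lemma A.2 then applies to second-order algorithms, with (P4) controlling the Hessians.

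**Step 3: Choosing the instance.** Put $\ell=\frac12\min\{L,\sigma_2n^{1/q-1}\}$ and $D=\ell\Delta/(C\varepsilon^2)$.

If $D\ge1$, use Step 2 with $d=\lfloor D\rfloor$. The initial gap is at most $\Delta$. Assumptions 2.2, 2.4 and 2.5 follow, respectively, from $2\ell\le L_1$, from $\ell^2/\varepsilon\le L_2$, and from (7) together with $2n^{1-1/q}\ell\le\sigma_2$.

If $D<1$, take $d=1$ and $B(x)=-2\varepsilon x$. Define $H$ by $H(0)=H'(0)=0$ and $H''(x)=\min\{L,L^2|x|/\varepsilon\}$. This pair satisfies (P1)–(P4) and Assumptions 2.2 and 2.4, and its Hessian is noiseless. Since $H\ge0$ and $F'\ge0$ on $[3\varepsilon/L,\infty)$, the initial gap is at most $6\varepsilon^2/L$. By the hypothesis on $\varepsilon$, this is at most $\Delta$.

**Step 4: Counting rounds.** In both cases (8) holds. Repeating Step 3 with $n=1$ and $\ell=L/2$ gives an admissible instance with an exact oracle, and hence $\mathfrak m_\varepsilon^{\rm zr}\ge\Omega(1)\cdot L\Delta/\varepsilon^2$. Averaging gives (10) with $(L,\sigma_2)$ in place of $(L_1,\delta)$, and (9) completes the proof. $\square$
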